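# THE DEGREES OF UNSOLVABILITY OF CONDITIONAL INDEPENDENCE FOR COUNTABLE DISTRIBUTIONS AND DENSITIES

Claude

*Autonomous unpublished manuscript*

## 1. ABSTRACT

A dependency model determines which statements I(x,z,y), read "x is independent of y given z", are true. Geiger ([1]) proved that the Directed Acyclic Graph model has no finite complete set of Horn axioms. For the probabilistic model with finitely valued variables, the valid Horn axioms form an undecidable $\Pi^0_1$ set ([7], [8], [9]). Probabilistic independence is also commonly used for countably valued variables, with or without finite entropy, and for variables with a joint density. We determine the exact complexity in these three cases. The set of valid Horn axioms is $\Pi^0_2$-complete for countably valued variables of finite entropy. It is $\Pi^1_1$-complete for arbitrary countably valued variables and for variables with a joint density, so in these two cases not even a hyperarithmetical set of sound axioms is complete. The lower bounds use only statements on at most three variables, and they persist for strictly positive distributions. In particular, the three usual meanings of "discrete random variable" obey three different sets of independence laws, and some entropy vector of countably valued variables is not attained by finitely valued ones.

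Section 2 fixes the terminology and describes earlier work. Section 3 proves the lower bounds. Section 4 gives the matching upper bounds and the consequences for axiom systems and entropy. Section 5 closes with two open questions.

## 2. PROBABILISTIC DEPENDENCY MODELS

Let V be a finite set of variables. A *distribution* on V is the joint law of random elements $X_\alpha$, $\alpha\in V$, with values in standard Borel spaces. For disjoint subsets x, y, z of V, it obeys I(x,z,y) if $X_x$ and $X_y$ are conditionally independent given $X_z$. We consider five classes, each contained in the next.

- **FIN**: every variable takes finitely many values.
- **ENT**: every variable takes countably many values and has finite Shannon entropy.
- **CNT**: every variable takes countably many values.
- **DEN**: the law has a density with respect to a product of σ-finite measures or, equivalently, the product of its own marginals.
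- **ALL**: all distributions.

A distribution in CNT is *positive* if every combination of values of the variables has positive probability.

A *Horn axiom* Σ → σ consists of a finite set Σ of statements and one further statement σ. It is *valid* in a class if every distribution of the class that obeys Σ obeys σ. We write Th(C) for the set of Horn axioms valid in C. Deciding Th(C) is the *membership problem*, also called the implication problem. A statement is *simple* if it has the form I(α,γ,β) or I(α,∅,β) with α, β, γ distinct single variables. An axiom is *simple* if all its statements are.

Pearl and Paz ([2]) gave a finite axiomatization of separation in undirected graphs. Finite sets of Horn axioms were ruled out for embedded multivalued dependencies by Parker and Parsaye-Ghomi ([3]) and Sagiv and Walecka ([4]), for DAGs by Geiger ([1]), and for FIN by Studený ([5]). Herrmann ([6]) proved the database membership problem undecidable. Li ([7]) and, independently, Kühne and Yashfe ([8]) did the same for FIN. These last two results are the closest to ours. Li notes that his proof also covers countably valued variables, because his antecedents force the variables to be finite. It therefore does not distinguish FIN, ENT and CNT. Abo Khamis, Kolaitis, Ngo and Suciu ([9]) place Th(FIN) in $\Pi^0_1$. They also observe that the literature alternates between FIN and ENT, and that the choice is immaterial for unconditional information inequalities.

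We use the following facts from recursion theory ([10]). Hardness refers to computable many-one reductions.

- The indices of infinite recursively enumerable (r.e.) sets form a $\Pi^0_2$-complete set.
- The codes of primitive recursive trees of finite sequences of natural numbers that have no infinite branch form a $\Pi^1_1$-complete set.
- A $\Pi^0_2$-hard set is not $\Sigma^0_2$. A $\Pi^1_1$-hard set is not $\Sigma^1_1$, and hence is neither arithmetical nor hyperarithmetical.

The argument in [1] rests on the fact that I(α,γ,β) forces γ onto every path between α and β that has no head-to-head node. We use the probabilistic counterpart of this fact, the Chapman–Kolmogorov equation. Let $H_\alpha$ be the real Hilbert space of square integrable functions of $X_\alpha$ with mean zero. Let $T_{\alpha\beta}:H_\beta\to H_\alpha$ be conditional expectation given $X_\alpha$. This is a contraction with adjoint $T_{\beta\alpha}$, and

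(2.a) I(α,∅,β) holds iff $T_{\alpha\beta}=0$;

(2.b) I(α,γ,β) implies $T_{\alpha\beta}=T_{\alpha\gamma}T_{\gamma\beta}$.

**Example:** Let the variables be the residues modulo n ≥ 3, and assume I(i, i−1, i+1) for every i. Cyclic patterns of this kind occur in [3], [4] and [5]. By (2.b),
$$\|T_{i,i+1}\|\le\|T_{i-1,i}\|\,\|T_{i-1,i+1}\|.$$
In a positive finite distribution all these norms are less than 1. Going once around the cycle gives $T_{i,i+1}=0$, that is, I(i,∅,i+1).

In this example an analytic property of a class of distributions turns into an independence axiom. In the next section the property is compactness.

## 3. NON-AXIOMATIZABILITY OF COUNTABLE MODELS AND DENSITIES

**THEOREM 3.1** Let C be a subclass of DEN.

(a) If C contains the positive distributions of CNT, then the set of simple axioms valid in C is $\Pi^1_1$-hard.

(b) If C contains the positive distributions of ENT, then that set is $\Pi^0_2$-hard.

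Let Θ be an r.e. set of nonempty finite sequences of natural numbers. A function $f:\mathbb N\to\mathbb N$ *escapes* Θ if every $(n_0,\dots,n_h)\in\Theta$ has an index i with $f(i)\ge n_i$. From an index of Θ we shall compute a simple axiom R(Θ) with two properties.

**(I)** If R(Θ) fails for a distribution in DEN, then some f escapes Θ. If the distribution is in FIN, then f can be taken bounded.

**(II)** If f escapes Θ, then R(Θ) fails for a positive distribution in CNT. This distribution is in ENT if $\sum_i2^{-i}f(i)<\infty$.

Lemmas 3.1–3.4 establish (I), and lemmas 3.5–3.7 establish (II). We first deduce the theorem from these properties.

Given a primitive recursive tree, let Θ consist of the sequences $(n_0,\dots,n_h)$ for which the tree has no node $(m_0,\dots,m_h)$ with $m_i<n_i$ for all i. Every infinite branch escapes Θ. Conversely, if f escapes Θ, then no sequence $(f(0)+1,\dots,f(h)+1)$ is in Θ. The tree thus has nodes of every length that are bounded by f, and König's lemma gives an infinite branch. So, under the hypothesis of (a), R(Θ) is valid in C iff the tree has no infinite branch.

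For (b), given an r.e. set of numbers, let Θ consist of its members, regarded as sequences of length one. If the set is infinite, nothing escapes Θ. If it is finite, a constant function does. Hence R(Θ) is valid in C iff the set is infinite.

We now construct R(Θ) in three steps.

**Step 1: infinitely many equations between vectors.** A *label* is a quadruple (τ,i,s,m), where $\tau=(n_0,\dots,n_h)$ is any nonempty finite sequence of natural numbers, $0\le i\le h$, $s\in\{+,-\}$ and $m\in\mathbb Z$. Its *cost* is
$$b(i,n_i)+(i+2)|m|,\qquad\text{where } b(i,n)=2^{i+n+2}+n(i+n+3).$$
Fix a computable assignment of labels to some of the integers n ≥ 2 such that:

(L1) the label of n has cost at most $2^{n-1}$;

(L2) every label is used;

(L3) for each (τ,i,s), infinitely many n have the label $(\tau,i,s,-\lfloor 2^n/(4i+8)\rfloor)$.

To obtain one, list the demands in (L2) and (L3), repeating each demand of (L3) infinitely often. Every sufficiently large n meets a given demand without violating (L1). Serve the demands in turn with increasing integers.

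Consider unknown vectors $y_0,y_1,\dots$ and unknown operators K and P. We write y(τ,i,s,m) for a vector $y_n$ whose index has that label. An equation in this notation is imposed for all choices of such indices. For every $\tau=(n_0,\dots,n_h)\in\Theta$ we impose:

(3.a) $Ky(\tau,i,s,m)=y(\tau,i,s,m+1)$ for all i, s, m;

(3.b) $Py(\tau,i,+,m)=Py(\tau,i,-,m)$ for all i and $0\le m<n_i$;

(3.c) $Py_0=Py(\tau,0,+,n_0)$, $\;Py(\tau,i,-,n_i)=Py(\tau,i+1,+,n_{i+1})$ for $i<h$, and $Py(\tau,h,-,n_h)=Py_1$.

The equations (3.c) form a chain from $Py_0$ to $Py_1$ with a gap for each i. By (3.b), gap i closes if the vectors involved lie in a K-invariant space of dimension at most $n_i$.

Let $J_1$ be the set of pairs (n,n′) for which $Ky_n=y_{n'}$ is imposed, and $J_2$ the set for which $Py_n=Py_{n'}$ is imposed. Let $J_3=\{(n,n):n\in\mathbb N\}$. These sets are r.e., uniformly in Θ.

**Step 2: finitely many equations between operators.** Take a deterministic counter machine ([11]) with r ≥ 2 counters and states $q_1,q_2,q_3$ such that, started in $q_e$ with counter vector $c\in\mathbb N^r$, it halts iff $(c_1,c_2)\in J_e$. It begins by emptying its other counters. Each non-halting state q has one of two instructions:

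- *increment*: add 1 to counter j and go to q′;
- *test*: if counter j is positive, subtract 1 and go to q′; otherwise go to q″.

We describe the machine by equations between words, a technique that goes back to Gurevich ([12]). The letters are L, A, K and the *ordinary* letters $P,\Phi_1,\Phi_2,S_j,U_j,Z_j,Q_q$, where j ranges over the counters and q over the states. Let Λ abbreviate $L^{10}$. The equations are:

(3.d) $GA=A^2$ for $G\in\{\Lambda,K,P,\Phi_1,Z_1,\dots,Z_r\}$, and $\Phi_1S_1A=0$;

(3.e) $\Lambda S_j=S_j\Lambda^2$ and $U_jS_j=\Lambda^2$; for $j\ne j'$, $\;S_jS_{j'}=S_{j'}S_j$ and $Z_jS_{j'}=S_{j'}Z_j\Lambda$;

(3.f) $Q_q=\Lambda$ for a halting state; $\;Q_{q'}S_j=S_jQ_q\Lambda$ for an increment; $\;Q_qS_j=S_jQ_{q'}\Lambda$ and $Q_qZ_j=Q_{q''}Z_j$ for a test;

(3.g) $\Phi_1S_2=\Phi_1\Lambda^2$ and $\Phi_2S_1=\Phi_2\Lambda^2$;

(3.h) $K\Phi_1Q_{q_1}=\Phi_2Q_{q_1}$, $\;P\Phi_1Q_{q_2}=P\Phi_2Q_{q_2}$ and $\Phi_1Q_{q_3}=\Phi_2Q_{q_3}$.

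**Step 3: the statements.** Take variables o, k, u, v, ℓ, a, and two more variables g, g′ for each ordinary letter G. For G = L put g = g′ = ℓ, and for G = A put g = g′ = a. In a distribution, the letters denote the following operators on $H_o$:
$$K=T_{ok}T_{ko},\qquad G=T_{og}T_{gg'}T_{g'o}\quad(G\ne K),$$
where $T_{gg}$ is the identity. The set Σ contains

(3.i) I(o,u,k), I(o,v,k), I(u,∅,v);

(3.j) I(o,ℓ,g) and I(o,ℓ,g′) for every letter G other than K and L.

For each side W ≠ 0 of each equation in (3.d)–(3.h), form the word LWL. Give each occurrence in it of a letter G ≠ K two new variables, a left one p and a right one p′, and add

(3.k) I(o,p,g), I(o,p′,g′), I(p,g′,p′), and also I(p,g,g′) if g ≠ g′.

Let p′ be the right variable of one such occurrence, and p″ the left variable of the next. Add

(3.l) I(p′,o,p″) if the two occurrences are adjacent; I(p′,o,k), I(p″,o,k), I(p′,k,p″) if a K stands between them.

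List the new variables of the word from left to right as $p_1,\dots,p_m$, and add

(3.m) $I(p_1,p_j,p_{j+1})$ for $2\le j<m$.

For an equation W = W′, identify the first variables of the two lists, and also their last variables. For an equation W = 0, add $I(p_1,\emptyset,p_m)$. This completes Σ. The axiom R(Θ) is
$$\Sigma\to I(o,\emptyset,a).$$

We record what these statements achieve. By (2.b) and (3.k), each occurrence satisfies $G=T_{op}T_{pp'}T_{p'o}$. By (3.l), $T_{p'p''}$ equals $T_{p'o}T_{op''}$ or $T_{p'o}KT_{op''}$, according to the case. Then (3.m) gives

(3.n) $LWL=T_{op_1}T_{p_1p_m}T_{p_mo}$.

This calculation uses only the definitions of the letters and the product identities (2.b).

We turn to the lemmas. The statements (3.i) make the right side of Ingleton's inequality vanish, and it is known that they do not force o and k to be independent (see [13]). They do force something weaker.

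**Lemma 3.1:** If a distribution in DEN obeys (3.i), then $T_{ok}$ is compact.

**Proof:** Let F be an event determined by $X_o$ and F′ an event determined by $X_k$. Put $\rho=(\Pr F\,\Pr F')^{1/2}$, and suppose ρ > 0. Let
$$\varphi=\Pr(F\cap F'\mid X_u)=\Pr(F\mid X_u)\Pr(F'\mid X_u).$$
The Cauchy–Schwarz inequality gives $\mathbb E\sqrt\varphi\le\rho$. Hence, for θ > 0,
$$\Pr(F\cap F'\cap\{\varphi\le\theta\})\le\sqrt\theta\,\rho,\qquad \Pr(\varphi>\theta)\le\rho/\sqrt\theta .$$
The same bounds hold for $\Pr(F\cap F'\mid X_v)$, which is independent of φ. So $\Pr(F\cap F')\le2\sqrt\theta\,\rho+\rho^2/\theta$. Taking $\theta=\rho^{2/3}$ yields
$$\Pr(F\cap F')\le3(\Pr F\,\Pr F')^{2/3},$$
which is also true when ρ = 0.

For a random variable ζ put $N(\zeta)=\int_0^\infty\Pr(|\zeta|>s)^{2/3}ds$. Integrating the last inequality over level sets gives $\mathbb E|\zeta\eta|\le3N(\zeta)N(\eta)$ whenever ζ is a function of $X_o$ and η is a function of $X_k$. If $\|\zeta\|_2\le1$, Chebyshev's inequality gives $N(\zeta)\le4$. If $\|\eta\|_2\le1$ and $\eta_M$ is η clipped to [−M,M], it gives $N(\eta-\eta_M)\le3M^{-1/3}$. Writing T for conditional expectation given $X_o$, we obtain
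$$\|T\eta-T\eta_M\|_2\le36M^{-1/3}.$$

It remains to show that $\{T\eta:|\eta|\le M\}$ is totally bounded in $L^2$, which is a standard interpolation argument. The kernel of T is the density of $(X_o,X_k)$ with respect to the product of its marginals. It can be approximated in $L^1$ by finite sums of products. The set is therefore totally bounded in $L^1$. Its members are bounded by M, so it is totally bounded in $L^2$ as well. □

**Lemma 3.2:** Suppose R(Θ) fails for a distribution in DEN. Then (3.d)–(3.h) have a solution in contractions of a closed subspace H of $H_o$, in which L is injective, A and K are positive semidefinite, A ≠ 0, and K is compact.

**Proof:** Let H be the closure of the range of $T_{o\ell}$, and let Π be the projection onto H. On H the operator $L=T_{o\ell}T_{o\ell}^*$ is injective and has dense range. Every letter G ≠ K satisfies G = ΠGΠ, by (3.j) and (2.b).

By (3.n), we have LWL = LW′L for each equation W = W′, including those with W′ = 0. Each K in these words stands between two other letters, so it can be replaced by ΠKΠ. We may then restrict to H and cancel the outer factors L.

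The operator ΠKΠ is positive semidefinite, and it is compact by lemma 3.1. Finally, $A=T_{oa}T_{oa}^*$ is nonzero by (2.a). □

For $c\in\mathbb N^r$, let |c| be the sum of its coordinates, and let $c+1_j$ be the result of adding 1 to coordinate j. Given t > 0, put
$$t_c=t^{2^{|c|}},\qquad\text{so that } t_{c+1_j}=t_c^2 .$$

**Lemma 3.3:** For a solution as in lemma 3.2, there are $t\in(0,1]$ and vectors $y_n\in H$ that satisfy (3.a)–(3.c), with $Py_0\ne0$, $y_1=0$ and $\|y_n\|\le t^{-2^{n+1}}$.

**Proof:** The operator $A^2=KA$ is compact, so A has a unit eigenvector ξ with an eigenvalue $t\in(0,1]$. By (3.d), each of $\Lambda,P,\Phi_1,Z_j$ sends ξ to tξ.

Define $\xi_0=\xi$ and $\xi_{c+1_j}=S_j\xi_c/t_c$. This is unambiguous because the $S_j$ commute. Induction on |c|, using (3.e), gives
$$\|\xi_c\|\le1/t_c,\qquad\Lambda\xi_c=t_c\xi_c,\qquad Z_j\xi_c=t_c\xi_c\ \text{ if }c_j=0 .$$
Each $S_j$ is injective, since $U_jS_j=\Lambda^2$.

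We claim that $Q_q\xi_c=t_c\xi_c$ whenever the machine halts from (q,c). We use (3.f) and induction on the number of remaining steps. The claim is clear for a halting state.

*Case 1: an increment.* Here $t_cS_jQ_q\xi_c=Q_{q'}S_j\xi_c=t_c^2S_j\xi_c$. Cancel $t_cS_j$.

*Case 2: a test with $c=d+1_j$.* Here $Q_qS_j\xi_d=S_jQ_{q'}\Lambda\xi_d=t_d^2S_j\xi_d$. Divide by $t_d$.

*Case 3: a test with $c_j=0$.* Applying $Q_qZ_j=Q_{q''}Z_j$ to $\xi_c$ gives $Q_q\xi_c=Q_{q''}\xi_c=t_c\xi_c$.

Now let $c=(n,n',0,\dots,0)$. By (3.g), the vector $\Phi_1\xi_c/t_c$ depends only on n; call it $y_n$. Likewise $\Phi_2\xi_c/t_c$ depends only on n′. By the claim and the third equation of (3.h), it equals $y_{n'}$. The other two equations of (3.h) then give $Ky_n=y_{n'}$ on $J_1$ and $Py_n=Py_{n'}$ on $J_2$.

We have $y_0=\xi$, so $Py_0=t\xi\ne0$. The equation $\Phi_1S_1A=0$ gives $y_1=0$. Taking n′ = 0 gives the bound on $\|y_n\|$. □

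**Lemma 3.4:** Property (I) holds.

**Proof:** Take the vectors of lemma 3.3. For τ ∈ Θ, indices with the same label carry the same vector, by (L2) and (3.a).

Put $\theta_i=t^{16i+32}$. Let $H^{(i)}$ be the span of the eigenvectors of K with eigenvalue at least $\theta_i$, and let f(i) be its dimension. This number is finite because K is compact. It is at most $\dim H_o$, so f is bounded for a distribution in FIN.

Let $\tau=(n_0,\dots,n_h)\in\Theta$. We first show that $\psi=y(\tau,i,s,0)$ lies in $H^{(i)}$. For large n, the number $m=\lfloor2^n/(4i+8)\rfloor$ satisfies $2^{n+1}\le(16i+32)m$. By (L3) and (3.a), there are therefore arbitrarily large m such that $\psi=K^mw$ for some w with $\|w\|\le\theta_i^{-m}$. If e is a unit eigenvector of K with eigenvalue $\kappa\in[0,\theta_i)$, then $|\langle\psi,e\rangle|\le(\kappa/\theta_i)^m$ for these m. Hence ψ is orthogonal to e. The spectral theorem gives $\psi\in H^{(i)}$.

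Suppose that $f(i)<n_i$ for every i ≤ h. Let $w_i=y(\tau,i,+,0)-y(\tau,i,-,0)$. By (3.b), $PK^mw_i=0$ for $0\le m<n_i$. The Cayley–Hamilton theorem on $H^{(i)}$ gives $PK^{n_i}w_i=0$. This closes every gap in (3.c), so $Py_0=Py_1=0$, a contradiction. Thus f escapes Θ. □

For property (II), fix a function f that escapes Θ, and let $0<t\le1/2$. We work in $\ell^2(\mathbb N^r)$, with basis $(e_c)$. Write [i,j] for $(i+1,j,0,\dots,0)$. Define
$$\kappa_0=t,\qquad\kappa_{[i,j]}=t^{i+1}(1+2^{-j})/2\quad(0\le j\le f(i)),$$
and put $\kappa_c=0$ for all other c. For $y=\sum_dy(d)e_d$, put $\|y\|_w=\sum_d|y(d)|\,t_d^{-1/10}$.

**Lemma 3.5:** The equations (3.d)–(3.h) have a solution in bounded operators in which $Ke_c=\kappa_ce_c$, $\;Le_c=t_c^{1/10}e_c$, A is t times the projection onto $e_0$, and every ordinary letter G satisfies $\|Ge_c\|_w\le t_c^{2/5}$ for all c.

**Proof:** Define K, L and A as stated, and put $Pe_c=t_ce_0$. We first solve (3.a)–(3.c) with $y_0=e_0$ and $y_1=0$.

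Given $\tau=(n_0,\dots,n_h)\in\Theta$, choose $i^*$ with $f(i^*)\ge n_{i^*}$. We define vectors $\psi_i^+$ and $\psi_i^-$, writing n for $n_i$.

*Case 1: $i<i^*$.* Put $\psi_i^+=\psi_i^-=t\,e_{[i,0]}/(t_{[i,0]}\kappa_{[i,0]}^{\,n})$. Then $PK^n\psi_i^\pm=te_0$.

*Case 2: $i=i^*$.* Put $\psi_i^-=0$ and
$$\psi_i^+=t\sum_{j=0}^{n}\frac{e_{[i,j]}}{t_{[i,j]}\prod_{0\le j'\le n,\ j'\ne j}(\kappa_{[i,j]}-\kappa_{[i,j']})}.$$
By Lagrange interpolation, $PK^m\psi_i^+$ equals 0 for $0\le m<n$ and equals $te_0$ for m = n.

*Case 3: $i>i^*$.* Put $\psi_i^+=\psi_i^-=0$.

Let $y(\tau,i,s,m)=K^m\psi_i^s$. Negative powers are meaningful because $\kappa_c>0$ on the supports of these vectors. Set all remaining $y_n$ to zero. Since $Py_0=te_0$, the equations (3.a)–(3.c) hold.

We next bound these vectors. In case 2, each difference of eigenvalues has absolute value at least $t^{i+n+2}$. Each $t_{[i,j]}$ is at least $t^{2^{i+n+1}}$, and there are $n+1\le t^{-n}$ terms. Hence $\|\psi_i^s\|_w\le t^{-b(i,n)}$, and the same bound holds in the other cases. The eigenvalues involved lie in $[t^{i+2},1]$, so $K^m$ multiplies this norm by at most $t^{-(i+2)|m|}$. By (L1),
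$$\|y_n\|_w\le t^{-2^{n-1}}$$
for every index n ≥ 2, and this is also true for n = 0, 1.

The remaining letters are defined as follows.

- $S_je_c=t_ce_{c+1_j}$ and $U_j=S_j^*$.
- $Z_je_c=t_ce_c$ if $c_j=0$, and $Z_je_c=0$ otherwise.
- $Q_qe_c=t_ce_c$ if the machine halts from (q,c), and $Q_qe_c=0$ otherwise.
- $\Phi_1e_c=t_cy_{c_1}$ and $\Phi_2e_c=t_cy_{c_2}$.

Each equation is checked on $e_c$, using $t_{c+1_j}=t_c^2$. For (3.f), a configuration leads to halting iff its successor does. For (3.h), the vectors satisfy the equations listed in $J_1$ and $J_2$.

Finally, $\|\Phi_je_c\|_w\le t_c^{1/2}$ by the bound on the $y_n$, and $\|U_je_c\|_w\le t_c^{9/20}$. Every other ordinary letter satisfies $\|Ge_c\|_w\le t_c^{4/5}$. Since $\sum_ct_c^{2/5}$ is finite, all these operators are bounded. □

The ordinary letters have rapidly decreasing entries, and we shall realize them by a small perturbation of independence. This does not work for K, because f may grow arbitrarily fast. The next lemma treats K separately. Its bound on $s_c$ does not depend on the size of the block.

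**Lemma 3.6:** Let a countable set be partitioned into finite blocks B, with weights $m_B>0$ that sum to 1. For c ∈ B let $0\le s_c\le m_B^2/150$. Let Ω be the disjoint union of the cubes $\{-1,1\}^B$. There is a positive distribution of o, k, u, v, each with values in Ω, that obeys (3.i) and has the following properties.

(a) Each variable is uniform within each cube, and gives the cube of B a probability between $m_B/2$ and $3m_B/2$. The variables o and k have the same law μ.

(b) There are orthonormal functions $\chi_c\in L^2(\mu)$ of mean zero such that $|\chi_c|\le(2/m_B)^{1/2}$ for c ∈ B, and $\mathbb E[\chi_c(X_o)\mid X_k]=s_c\chi_c(X_k)$.

**Proof:** Let $\rho_c\in[0,1/5]$. Independently for each c, draw four signs $(o_c,k_c,u_c,v_c)$ with probabilities
$$\tfrac1{16}\bigl(1+\rho_c(o_c+k_c)(u_c+v_c)+\rho_c^2o_ck_c\bigr).$$
These numbers are positive. Summing over $v_c$ gives $\frac18(1+\rho_co_cu_c)(1+\rho_cu_ck_c)$, and similarly with u and v exchanged. The signs $u_c$ and $v_c$ are independent. So the four signs obey (3.i), and $\mathbb E[o_c\mid k_c]=\rho_c^2k_c$.

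Independently of the signs, draw two independent blocks B and B′ according to the weights. Put $X_u=(u_c)_{c\in B}$ and $X_v=(v_c)_{c\in B'}$. These are independent and have a common law ν.

Next draw two indicators ι and ι′, depending only on the blocks. If B ≠ B′, both are 0. If B = B′, each equals 1 with probability 1/2, and both equal 1 with probability $m_B/4$. Put $X_o=(o_c)_{c\in B}$ if ι = 1, and otherwise let $X_o$ be a fresh sample from ν. Define $X_k$ in the same way from ι′ and the signs $k_c$.

Given $X_u$, each indicator equals 1 with probability $m_B/2$, and both do with probability $m_B^2/4$. So the two indicators, the two sign vectors and the two fresh samples are mutually independent given $X_u$. This proves I(o,u,k). The proof of I(o,v,k) is the same, since B = B′ whenever an indicator is 1. Whatever $X_u$ and $X_v$ are, both indicators vanish with positive probability, so the distribution is positive.

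The probability that $X_o$ lies in the cube of B is
$$\mu_B=\tfrac12m_B^2+m_B\Bigl(1-\tfrac12\sum_{B''}m_{B''}^2\Bigr),$$
and the same holds for $X_k$. This gives (a).

For c ∈ B, let $\chi_c$ be the c-th coordinate divided by $\sqrt{\mu_B}$ on the cube of B, and zero elsewhere. For a bounded function η, only the event ι = ι′ = 1 contributes to $\mathbb E[\chi_c(X_o)\eta(X_k)]$. This event occurs with block B with probability $m_B^3/4$. Hence
$$\mathbb E[\chi_c(X_o)\mid X_k]=\frac{m_B^3\rho_c^2}{4\mu_B}\,\chi_c(X_k).$$
At $\rho_c=1/5$ the coefficient is at least $m_B^2/150$, so $\rho_c$ can be chosen to make it $s_c$. □

**Lemma 3.7:** Property (II) holds.

**Proof:** Partition $\mathbb N^r$ into the blocks $\{[i,j]:0\le j\le f(i)\}$, one for each i, and singletons. Let λ(B) be the least |c| with c ∈ B, and take $m_B$ proportional to $2^{-\lambda(B)}$. Then
$$2^{-r-\lambda(B)}\le m_B\le2^{-\lambda(B)}.$$
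For all small t, the numbers $s_c=\sqrt{\kappa_c}$ meet the hypothesis of lemma 3.6. The resulting functions satisfy $|\chi_c|\le2^{r+|c|}$.

Call the variables other than o, k, u, v *free*. In the *base distribution*, o, k, u, v have the law of lemma 3.6, and the free variables are independent of them and of one another, each with law μ. We perturb this distribution by expansions in the $\chi_c$, in the manner of Lancaster ([14]).

*The matrices.* Take the operators of lemma 3.5 and put $D=L^{1/4}$, so that $De_c=t_c^{1/40}e_c$. We assign matrices $M_{\alpha\beta}$ to certain pairs of variables, with $M_{\beta\alpha}$ always the transpose of $M_{\alpha\beta}$. Put
$$M_{ok}=K^{1/2},\qquad M_{o\ell}=D^2,\qquad M_{oa}=A^{1/2},\qquad M_{\ell a}=D^{-2}A^{1/2}.$$
For an ordinary letter G put
$$M_{og}=M_{og'}=D^3,\qquad M_{\ell g}=M_{\ell g'}=D,\qquad M_{gg'}=D^{-3}GD^{-3}.$$
For an occurrence of any letter G ≠ K, with variables p and p′, put
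$$M_{op}=M_{op'}=D,\qquad M_{pg}=D^{-1}M_{og},\qquad M_{p'g'}=D^{-1}M_{og'}.$$
With M in place of T, each letter now denotes its operator from lemma 3.5. Moreover, the identity

(3.o) $M_{\alpha\beta}=M_{\alpha\gamma}M_{\gamma\beta}$

holds for the statements I(α,γ,β) in (3.j) and for the first two statements of (3.k).

For the remaining statements of (3.k)–(3.m), use (3.o) as the definition of $M_{\alpha\beta}$. This assigns, in turn, the pairs (p,g′) with g ≠ g′, the pairs (p,p′), the pairs (p′,k) and (p″,k), the pairs (p′,p″), and the pairs $(p_1,p_{j+1})$. The only pair assigned twice is the pair $(p_1,p_m)$ shared by the two sides of an equation. The calculation of (3.n) gives $DM_{p_1p_m}D=LWL$. So the two assignments agree by lemma 3.5, and $M_{p_1p_m}=0$ for an equation W = 0.

To see that these products converge and are small, use the submultiplicative norm
$$\|M\|_*=\sum_{c,d}|M(c,d)|\,2^{r+|c|}\,2^{r+|d|}.$$
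For small t we have $2^{r+|c|}\le t_c^{-1/40}$ for all c. For an ordinary letter G, lemma 3.5 then gives
$$\|D^{-3}GD^{-3}\|_*\le\sum_ct_c^{-1/10}\|Ge_c\|_w\le\sum_ct_c^{3/10}.$$
This tends to 0 with t, as do the norms of D and $D^{-2}A^{1/2}$. Multiplication by $K^{1/2}$ does not increase the norm. Hence the norm of every assigned matrix other than $M_{ok}$ tends to 0 with t.

*The distribution.* For an assigned pair other than (o,k), define
$$\varepsilon_{\alpha\beta}=\sum_{c,d}M_{\alpha\beta}(c,d)\,\chi_c(X_\alpha)\chi_d(X_\beta).$$
This function is bounded by $\|M_{\alpha\beta}\|_*$. For each statement I(α,γ,β) of Σ with at least two free variables, define
$$\delta_{\alpha\gamma\beta}=\varepsilon_{\alpha\gamma}\varepsilon_{\gamma\beta}-\varepsilon_{\alpha\beta}.$$
Each ε and each δ has μ-integral zero in any one of its variables. For the middle variable of δ, this follows from orthonormality and (3.o).

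Multiply the base distribution by the density
$$1+\sum\varepsilon_{\alpha\beta}+\sum\delta_{\alpha\gamma\beta}.$$
The first sum runs over the unordered assigned pairs that do not contain k, and the second over the statements just described. Both sums are finite. Fix t so small that the density lies between 1/2 and 3/2.

Every term of the sums contains a free variable, and it disappears when one of its free variables is integrated out. We therefore obtain a positive distribution in which the joint law of o, k, u, v is unchanged. In particular, (3.i) holds. The marginal of each free variable is still μ. We check the other statements in three cases.

*Case 1: the statement is I(p,o,k), with p free.* Relative to the base, the marginal density is $1+\varepsilon_{po}$. So the conditional law of $X_p$ given $X_o$ and $X_k$ depends only on $X_o$.

*Case 2: the statement is I(p′,k,p″).* Here Σ has no statement on {p′,o,p″}. After the other free variables are integrated out, the remaining terms are $\varepsilon_{p'o}$, $\varepsilon_{op''}$, $\varepsilon_{p'p''}$ and $\delta_{p'kp''}$. By lemma 3.6(b), averaging over o given k turns the first two into $\varepsilon_{p'k}$ and $\varepsilon_{kp''}$. The marginal density relative to $\mu^3$ is therefore $(1+\varepsilon_{p'k})(1+\varepsilon_{kp''})$, and the statement holds.

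*Case 3: the statement contains only free variables and possibly o.* Only the terms whose variables all belong to the statement survive in its marginal. The sole possible exception would be a term $\delta_{p'kp''}$ in the marginal on {p′,o,p″}, and Σ has no statement on that set. Also, no two statements of Σ have the same set of three variables. So, for I(α,γ,β), the marginal density is
$$1+\varepsilon_{\alpha\gamma}+\varepsilon_{\gamma\beta}+\varepsilon_{\alpha\beta}+\delta_{\alpha\gamma\beta}=(1+\varepsilon_{\alpha\gamma})(1+\varepsilon_{\gamma\beta}).$$
For $I(p_1,\emptyset,p_m)$ it is $1+\varepsilon_{p_1p_m}=1$.

Thus the distribution obeys Σ. The marginal density of (o,a) is $1+\sqrt t\,\chi_0(X_o)\chi_0(X_a)$, so I(o,∅,a) fails.

By lemma 3.6(a), every variable has finite entropy if $\sum_Bm_B(|B|-\log m_B)$ is finite, where |B| is the size of B. The bounds on $m_B$ show that this is so when $\sum_i2^{-i}f(i)<\infty$. □

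This completes the proof of theorem 3.1.

## 4. EXTENSIONS OF THE LOWER BOUNDS

We now show that the bounds of section 3 are exact, even when statements on arbitrary sets of variables are allowed.

**THEOREM 4.1** Th(CNT) and Th(DEN) are $\Pi^1_1$-complete, and Th(ENT) is $\Pi^0_2$-complete. The same holds for the simple axioms in each of these sets.

**Proof:** Theorem 3.1 supplies the lower bounds. For a mass function or density p, the statement I(x,z,y) is equivalent to the following identity between marginals, required almost everywhere:

(4.a) $p_{xyz}\,p_z=p_{xz}\,p_{yz}$.

*Case 1: CNT.* A mass function on $\mathbb N^V$ is coded by a function of rational approximations. Having total mass 1, and obeying or violating (4.a), are arithmetical conditions on the code. So the existence of a counterexample is $\Sigma^1_1$.

*Case 2: DEN.* Take the density with respect to the product of the marginals. Each marginal is the image of Lebesgue measure on [0,1] under a measurable map. Pulling the density back preserves both the truth and the failure of (4.a). It therefore suffices to consider densities on $[0,1]^V$.

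Code such a density by a sequence of nonnegative rational step functions that converges in $L^1$ at a fixed rate. The number
$$\int\bigl|\sqrt{p_{xyz}\,p_z}-\sqrt{p_{xz}\,p_{yz}}\bigr|$$
is computable from the code, by the Cauchy–Schwarz inequality and the bound $\|\sqrt p-\sqrt{p'}\|_2^2\le\|p-p'\|_1$. Again the existence of a counterexample is $\Sigma^1_1$.

*Case 3: ENT.* Number the values of a variable X as 1, 2, … in order of decreasing probability. Then $\Pr(X=j)\le1/j$, so $\mathbb E\log X$ is at most the entropy of X. Conversely, for any numbering, comparison with the distribution proportional to $j^{-2}$ bounds the entropy by $2\,\mathbb E\log X+\log(\pi^2/6)$.

Fix an axiom Σ → σ. For integers M > h ≥ 1, let C(h,M) assert that some distribution on $\{1,\dots,M\}^V$ has the following properties:

- $\mathbb E\lfloor\log_2X_\alpha\rfloor\le h$ for every α;
- the equations (4.a) of Σ hold at all arguments whose entries are less than M;
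- the two sides of (4.a) for σ differ by at least 1/h at some argument whose entries are at most h.

This assertion is decidable, by Tarski's decision procedure for the real field ([15]).

If the axiom fails in ENT, number the values as above and replace each $X_\alpha$ by $\min(X_\alpha,M)$. This shows that, for some h, C(h,M) holds for every M > h.

Conversely, suppose there is such an h. The witnessing distributions satisfy $\Pr(X_\alpha\ge2^j)\le h/j$, so a subsequence converges in total variation. The limit obeys Σ and violates σ. Fatou's lemma gives $\mathbb E\log X_\alpha<\infty$, so the limit is in ENT. Failure in ENT is therefore a $\Sigma^0_2$ condition. □

In particular, an oracle for the membership problem of FIN does not suffice to solve the problem of ENT.

As in [1], one may admit *disjunctive* axioms, whose conclusion is a finite disjunction of statements. A set of sound axioms is *complete* for a class if every valid Horn axiom has a finite derivation from it by instantiation and case analysis.

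**Corollary 4.1:** No $\Sigma^1_1$ set of sound Horn or disjunctive axioms, and hence no hyperarithmetical one, is complete for a class as in theorem 3.1(a). No $\Sigma^0_2$ set is complete for a class as in theorem 3.1(b).

**Proof:** Derivability asserts that there is a finite derivation all of whose axioms belong to the given set. This condition is $\Sigma^1_1$, or $\Sigma^0_2$, whenever the set is. Completeness would contradict theorem 3.1. □

Theorem 3.1(a) and its corollary also hold for real variables with a strictly positive Lebesgue density. Indeed, number the values in (II) by all the integers, and spread each atom uniformly over the corresponding unit cube. This does not change the equations (4.a).

We next compare the classes.

**THEOREM 4.2**
$$\mathrm{Th(FIN)}\supsetneq\mathrm{Th(ENT)}\supsetneq\mathrm{Th(CNT)}\supseteq\mathrm{Th(DEN)}\supsetneq\mathrm{Th(ALL)}.$$
Each of the three strict inclusions is witnessed by a simple axiom.

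**Proof:** For the first, take the set Θ of the tree whose nodes are the initial segments of (0,1,2,…). Any function that escapes Θ satisfies f(i) ≥ i, so R(Θ) is valid in FIN by (I). The function f(i) = i escapes Θ, so R(Θ) fails in ENT by (II).

The second follows from theorem 4.1, since a $\Pi^0_2$ set is not $\Pi^1_1$-hard.

For the last, let Θ consist of all sequences of length one. Nothing escapes Θ, so R(Θ) is valid in DEN. Now carry out lemmas 3.5–3.7 with f(i) = ∞, so that j ranges over all of $\mathbb N$, and with $i^*=0$ for every τ. An infinite cube carries the uniform product measure. Finiteness of the blocks was used only for the assertions about countability, positivity and entropy. The construction therefore yields a distribution for which R(Θ) fails. □

The *entropy vector* of a distribution in ENT lists the joint entropies of all subsets of its variables.

**Corollary 4.2:** Some positive distribution in ENT has an entropy vector that is not the entropy vector of any distribution in FIN.

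**Proof:** When entropies are finite, I(x,z,y) holds iff the corresponding conditional mutual information is zero. The entropy vector therefore determines which statements hold. Take the counterexample from the first part of the preceding proof. □

**Corollary 4.3:** Some simple axiom fails for a positive distribution in CNT, but holds for every distribution on $\mathbb N^V$ with a computable mass function.

**Proof:** The trees for which R(Θ) has a computable counterexample form an arithmetical set. By (I), each of these trees has an infinite branch. The trees with an infinite branch do not form an arithmetical set, so for one of them R(Θ) has no computable counterexample. By (II), this axiom has a positive counterexample. □

## 5. CONCLUSIONS

The laws of conditional independence depend on the variables that are admitted, and statements on three variables suffice to show this. The valid axioms lie in $\Pi^0_1$ for finite ranges. They form a $\Pi^0_2$-complete set for countable ranges with finite entropy, and a $\Pi^1_1$-complete set for arbitrary countable ranges or for densities.

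The reason for the difference appears in lemma 3.1. When a density exists, three independence statements force an operator to be compact. Compactness supplies infinitely many finite dimensions, and further statements can require these dimensions to dominate a branch of a given tree. A bound on entropy controls the tails of all the variables by a single number, which brings the problem back into the arithmetical hierarchy.

Two questions remain open. We do not know whether Th(CNT) equals Th(DEN). We also do not know the least number of variables for which FIN and ENT differ, since the axioms constructed here use many.

## REFERENCES

[1] D. Geiger. The non-axiomatizability of dependencies in directed acyclic graphs. Technical Report R-83, CSD-870048, UCLA, 1987.

[2] J. Pearl, A. Paz. Graphoids: a graph-based logic for reasoning about relevance relations. Technical Report CSD-850038, UCLA, 1985.

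[3] D. S. Parker, K. Parsaye-Ghomi. Inferences involving embedded multivalued dependencies and transitive dependencies. Proc. ACM SIGMOD, 1980.

[4] Y. Sagiv, S. Walecka. Subset dependencies and a completeness result for a subclass of embedded multivalued dependencies. J. ACM 29, 1982.

[5] M. Studený. Conditional independence relations have no finite complete characterization. Trans. 11th Prague Conference, vol. B, 1992, 377–396.

[6] C. Herrmann. On the undecidability of implications between embedded multivalued database dependencies. Information and Computation 122, 1995; corrigendum, 204, 2006.

[7] C. T. Li. Undecidability of network coding, conditional information inequalities, and conditional independence implication. IEEE Trans. Information Theory 69, 2023. arXiv:2205.11461.

[8] L. Kühne, G. Yashfe. On entropic and almost multilinear representability of matroids. arXiv:2206.03465, 2022.

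[9] M. Abo Khamis, P. G. Kolaitis, H. Q. Ngo, D. Suciu. Decision problems in information theory. Proc. ICALP, 2020. arXiv:2004.08783.

[10] H. Rogers. Theory of Recursive Functions and Effective Computability. McGraw-Hill, 1967.

[11] M. Minsky. Computation: Finite and Infinite Machines. Prentice-Hall, 1967.

[12] Y. Gurevich. The problem of equality of words for certain classes of semigroups. Algebra i Logika 5, 1966.

[13] F. Matúš, M. Studený. Conditional independences among four random variables I. Combinatorics, Probability and Computing 4, 1995.

[14] H. O. Lancaster. The structure of bivariate distributions. Annals of Mathematical Statistics 29, 1958.

[15] A. Tarski. A Decision Method for Elementary Algebra and Geometry. University of California Press, 1951.
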